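# Dense trajectories of inertial dynamical systems with time scaling and Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the system $\ddot x+\frac{\alpha}{t}\dot x+\beta(t)(\nabla\Phi(x)+\varepsilon(t)x)=0$ in a Hilbert space, where $\Phi$ is convex, $\nabla\Phi$ is Lipschitz on bounded sets, and $\Phi$ has a minimizer $p$ of least norm. For $\alpha>1$ and nonincreasing parameters with $\varepsilon\to0$ and $\int^{\infty}\beta\varepsilon\,dt/t=+\infty$, Xu and Wen proved ergodic convergence to $p$ and $\liminf\|x(t)-p\|=0$. We construct a single pair of such parameters for which every trajectory is unbounded, for every $\alpha>0$ and every $\Phi$ with $p\neq0$. Moreover, if the Hessian exists and is Lipschitz near $p$, every trajectory accumulates at every point of the closed Krylov subspace generated by $\nabla^2\Phi(p)$ and $p$. In particular, all trajectories are dense in $L^2(0,1)$ for a quadratic function of condition number 2. For quadratic functions and $\alpha>2$, no larger cluster set is possible. Finally, we bound the logarithmic time that a trajectory can spend away from $p$, with the best constant.

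**Keywords** Convex optimization · Inertial dynamics · Time scaling · Tikhonov regularization · Cluster set · Krylov subspace

## 1 Introduction

Convex problems in statistics, imaging and machine learning often have many solutions. A good method should then decrease the objective quickly and also approach a distinguished minimizer, usually the minimizer $p$ of least norm. Both goals have been studied through differential equations. Su, Boyd and Candès [17] modelled Nesterov's accelerated method [15] by

$$\ddot x+\frac{\alpha}{t}\dot x+\nabla\Phi(x)=0,\tag{1.1}$$

and obtained the rate $O(1/t^2)$ for the values when $\alpha\ge3$. Attouch, Chbani, Peypouquet and Redont [4] proved that the trajectories converge weakly when $\alpha>3$. For $\alpha<3$, the rate $O(t^{-2\alpha/3})$ was found in [1,6].

To select $p$, Attouch, Chbani and Riahi [5] turned to

$$\ddot x+\frac{\alpha}{t}\dot x+\nabla\Phi(x)+\varepsilon(t)x=0.\tag{1.2}$$

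For slowly vanishing $\varepsilon$ they obtained $\liminf\|x(t)-p\|=0$. The preliminary version [3] asks whether the lower limit is a limit.

Xu and Wen [18] then combined (1.2) with the time scaling of [7]. Their system is

$$\begin{cases}\ddot x(t)+\dfrac{\alpha}{t}\dot x(t)+\beta(t)\big(\nabla\Phi(x(t))+\varepsilon(t)x(t)\big)=0,\\ x(t_0)=u_0,\quad \dot x(t_0)=v_0,\end{cases}\tag{1.3}$$

with $t_0>0$ and $\alpha>0$. We study it under the standing assumptions

$$H_0\ \begin{cases}\mathcal H\text{ is a real Hilbert space, and }\Phi:\mathcal H\to\mathbb R\text{ is convex and differentiable};\\ \nabla\Phi\text{ is Lipschitz on bounded sets, and }\arg\min\Phi\ne\emptyset,\end{cases}$$

$$H_1\ \begin{cases}\beta,\varepsilon:[t_0,+\infty)\to(0,+\infty)\text{ are nonincreasing and of class }C^1;\\ \varepsilon(t)\to0\ \text{ and }\ \displaystyle\int_{t_0}^{+\infty}\frac{\beta(t)\varepsilon(t)}{t}\,dt=+\infty.\end{cases}$$

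We call a pair $(\beta,\varepsilon)$ *admissible* if it satisfies $H_1$, and we write $\mu=\beta\varepsilon$. For $\alpha>1$ and every admissible pair, [18, Theorem 4.2] gives

$$\liminf_{t\to\infty}\|x(t)-p\|=0,\qquad \lim_{T\to\infty}\frac{\int_{t_0}^T\frac{\mu(t)}{t}\|x(t)-p\|^2dt}{\int_{t_0}^T\frac{\mu(t)}{t}dt}=0.\tag{1.4}$$

In [18] this is described as strong convergence of the trajectory, although only a lower limit and an average are controlled.

Convergence of the whole trajectory has since been proved for regular parameters; see [2,11] for other damping laws. For (1.2) with $\varepsilon=c/t^r$, Li, He and Xiao [12] obtain it when $0<r<2$ and $\alpha\ge3$, and when $r=2$ and $\alpha>3$. The closest negative result that we know concerns (1.1). For each $\alpha<3$, Morteza [14] designs a smooth convex function with an unbounded trajectory, and another with a trajectory whose cluster set is a segment of minimizers.

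These works leave open how much more than (1.4) is true under $H_1$. We show that convergence can fail for all problems with $p\ne0$ at once, and that the cluster set can be the whole space. Our results are the following.

- We construct one admissible pair, independent of $\alpha$, $\mathcal H$, $\Phi$ and the initial data, for which every trajectory is unbounded whenever $p\ne0$. If $\Phi$ has a Lipschitz Hessian near $p$, the set of strong cluster points of every trajectory contains
$$\mathcal K=\overline{\operatorname{span}}\{p,Ap,A^2p,\dots\},\qquad A=\nabla^2\Phi(p).\tag{1.5}$$
- We prove matching positive results for all admissible pairs. If $p=0$ and $\alpha>3$, every trajectory converges. If $\Phi$ is quadratic and $\alpha>2$, every cluster point lies in $\mathcal K$.
- We determine how long a trajectory can stay away from $p$. For every admissible pair and all $\alpha,\eta>0$,
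$$\int_{\{t\in[t_0,T]:\ \|x(t)-p\|>\eta\}}\frac{dt}{t}\le\Big(\max\Big\{\frac12,\frac{3}{2\alpha}\Big\}+o(1)\Big)\ln\frac1{\mu(T)},$$
and the constant is optimal for every $\alpha$.

The counterexample uses the freedom, new in [18], to let $\beta$ decrease to zero. Our $\beta$ does so by rare and abrupt drops, so the example says nothing about (1.2) or about power-type parameters. Before each drop, a small monotone variation of $\varepsilon$ gives the trajectory a velocity in a prescribed direction. The drop then flattens the potential, and the trajectory travels along that direction.

Some ingredients are classical. Timing the changes of a monotone coefficient against an oscillation is an old device for linear equations [10]. Control of finite-dimensional oscillatory systems by inputs of one sign goes back to [9,16], and polynomial approximation is a standard tool for steering a continuum of frequencies [13].

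Section 2 collects notation and energy estimates. The parameters are constructed in Sect. 3, and the trajectories are analyzed in Sect. 4. Section 5 contains examples, including the one that proves the optimality of the constant above.

## 2 Notation and preliminaries

We set $m=\min\Phi$ and $\gamma=\min\{2,2\alpha/3\}$. The *cluster set* $\omega(x)$ consists of the strong limits of sequences $x(t_n)$ with $t_n\to+\infty$. It is closed.

For $e>0$, let $x_e$ be the minimizer of $\Phi+\frac e2\|\cdot\|^2$. It is well known (see [2,3]) that $x_e$ depends continuously on $e$ and that

$$\nabla\Phi(x_e)+ex_e=0,\qquad \|x_e\|\le\|p\|,\qquad \lim_{e\to0}x_e=p.\tag{2.1}$$

Thus $\delta(e)=\frac12(\|p\|^2-\|x_e\|^2)$ is nonnegative and tends to $0$ with $e$. Since $\Phi(x_e)\ge m$,

$$\Phi(u)+\frac e2\|u\|^2\ge m+\frac e2\|p\|^2-e\,\delta(e)\qquad\text{for all }u\in\mathcal H.\tag{2.2}$$

Put $\Phi_t=\Phi+\frac{\varepsilon(t)}2\|\cdot\|^2$ and $m_t=\min\Phi_t$. The envelope formula gives $\frac{d}{dt}m_t=\frac12\dot\varepsilon\|x_\varepsilon\|^2$, where $x_\varepsilon=x_{\varepsilon(t)}$.

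As in [18], let $W=\frac12\|\dot x\|^2+\beta(\Phi_t(x)-m)$. Along (1.3),

$$\dot W=-\frac\alpha t\|\dot x\|^2+\dot\beta(\Phi_t(x)-m)+\frac{\beta\dot\varepsilon}2\|x\|^2\le-\frac\alpha t\|\dot x\|^2.$$

Consequently,

$$\|\dot x\|^2+\mu\|x\|^2\le2W\le 2W(t_0).\tag{2.3}$$

By this bound and the Cauchy–Lipschitz theorem, (1.3) has a unique global $C^2$ solution. We also use $G=\beta(\Phi_t(x)-m_t)$. By strong convexity,

$$\frac\mu2\|x-x_\varepsilon\|^2\le G\le W(t_0).\tag{2.4}$$

The next energy is adapted from the subcritical analysis in [1,6]. For $z\in\mathcal H$, define

$$E_z=G+\frac12\Big\|\dot x+\frac\gamma t(x-z)\Big\|^2+\frac{\gamma(\alpha+1-2\gamma)}{2t^2}\|x-z\|^2.$$

All three terms are nonnegative, because $\alpha+1-2\gamma\ge1-\gamma/2\ge0$.

**Lemma 2.1** *Let $x$ solve (1.3).*

*(i) For every $z\in\mathcal H$,*
$$\dot E_z+\frac\gamma tE_z\le\frac{\gamma\beta}{t}(\Phi_t(z)-m_t)+\frac{\beta|\dot\varepsilon|}{2}\big(\|x_\varepsilon\|^2-\|x\|^2\big).$$

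*(ii) Suppose that $\beta=b$ and $\varepsilon=e$ are constant on an interval, and take $z=x_e$. On this interval $t^\gamma E_z$ is nonincreasing, and*
$$\|x-z\|^2\le\frac{2E_z}{be},\qquad \|\dot x\|\le\sqrt{2E_z}+\frac\gamma t\|x-z\|.$$

**Proof** Let $h=\frac12\|x-z\|^2$, $U=G+\frac12\|\dot x\|^2$ and $c=\gamma(\alpha+1-\gamma)>0$. Then $E_z=U+\frac\gamma t\dot h+\frac c{t^2}h$. From (1.3) and $\dot\beta\le0$,

$$\dot U\le-\frac\alpha t\|\dot x\|^2+\frac{\beta|\dot\varepsilon|}2\big(\|x_\varepsilon\|^2-\|x\|^2\big).$$

By convexity,

$$\ddot h+\frac\alpha t\dot h=\|\dot x\|^2-\beta\langle\nabla\Phi_t(x),x-z\rangle\le\|\dot x\|^2-G+\beta(\Phi_t(z)-m_t).$$

Hence $\dot E_z+\frac\gamma tE_z$ is at most the right side of (i) plus

$$\Big(\frac{3\gamma}2-\alpha\Big)\frac{\|\dot x\|^2}{t}+(c+\gamma^2-\gamma-\alpha\gamma)\frac{\dot h}{t^2}+c(\gamma-2)\frac h{t^3}.$$

The middle coefficient is zero and the other two are nonpositive. This proves (i). In (ii), the right side of (i) vanishes. The two bounds follow from (2.4) and the definition of $E_z$. ∎

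The second lemma treats the case $p=0$ with an energy of the type used in [4,8].

**Lemma 2.2** *Let $(\beta,\varepsilon)$ be admissible and $p=0$. Suppose that $\langle\nabla\Phi(u),u\rangle\ge\kappa(\Phi(u)-m)$ for all $u$, where $\kappa\in\{1,2\}$. If $\alpha>1+2/\kappa$, then $x(t)\to0$.*

**Proof** Here $x_\varepsilon=0$, $m_t=m$ and $W=G+\frac12\|\dot x\|^2$. Choose $\lambda\in(2/\kappa,\alpha-1)$, let $h=\frac12\|x\|^2$, and set

$$\mathcal E=t^2W+\lambda t\dot h+\lambda(\alpha-1)h=t^2G+\frac12\|t\dot x+\lambda x\|^2+\lambda(\alpha-1-\lambda)h.$$

Since $\kappa\le2$, we have $\beta\langle\nabla\Phi_t(x),x\rangle\ge\kappa G$. Therefore, for some $c>0$,

$$\dot{\mathcal E}=2tW+t^2\dot W+\lambda(t\ddot h+\alpha\dot h)\le-(\alpha-1-\lambda)t\|\dot x\|^2-(\lambda\kappa-2)tG\le-c\,tW.$$

On the other hand, (2.3), $t\ge t_0$ and $\mu\le\mu(t_0)$ give $\mathcal E\le C(t^2W+\|x\|^2)\le C't^2W/\mu$. Thus $\dot{\mathcal E}\le-\frac{c}{C'}\frac{\mu}{t}\mathcal E$. By $H_1$, $\mathcal E\to0$, and so $h\to0$. ∎

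## 3 Construction of the parameters of (1.3)

In this section we build the admissible pair. We begin with the shapes of the small variations of $\varepsilon$.

Let $\rho(s)=c_0\exp(-1/(1-s^2))$ for $|s|<1$ and $\rho(s)=0$ otherwise, with $c_0$ chosen so that $\int_{-1}^0\rho=1$. Then $\rho'\ge0$ on $(-\infty,0]$, and $\rho'(s)\ge c_1|s|$ on $[-\frac12,0]$ for some $c_1>0$.

For an even function $f\in C_c^\infty(\mathbb R)$, define the entire function

$$\widetilde f(\xi)=\int_{-\infty}^0f(s)\cos(s\sqrt\xi)\,ds.$$

Since $f'(0)=0$, two integrations by parts show that the transform of $-f''$ is $\xi\widetilde f(\xi)$. In particular, $|\widetilde\rho(\xi)|\le C\xi^{-4}$ for $\xi>0$.

Let $\mathcal G$ be the countable family of functions $g=P(-d^2/ds^2)[n\rho(ns)]$, where $P$ is a polynomial with rational coefficients and $n\ge1$ is an integer. Each $g$ is even, vanishes outside $[-1,1]$, and satisfies

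$$\widetilde g(\xi)=P(\xi)\,\widetilde\rho(\xi/n^2).\tag{3.1}$$

These functions oscillate, whereas $\varepsilon$ must be monotone. We restore monotonicity by adding a wide bump, which hardly changes the transform away from $\xi=0$. For $R\ge2$ and $g\in\mathcal G$, put

$$f_{g,R}(s)=g(s)+\frac{\|g''\|_\infty}{c_1}R^2\rho(s/R).$$

We also introduce an extra symbol $*$ and the narrow bump $f_{*,R}(s)=R\rho(Rs)$.

**Lemma 3.1** *For $g\in\mathcal G\cup\{*\}$, the function $f_{g,R}$ is smooth and even, vanishes outside $[-R,R]$, and is nondecreasing on $(-\infty,0]$. There is a constant $C_g$, independent of $R$, such that $0\le f_{g,R}\le C_gR^2$ and, when $g\in\mathcal G$,*

$$\sup_{\xi\ge1/R}\big|\widetilde f_{g,R}(\xi)-\widetilde g(\xi)\big|\le\frac{C_g}R.\tag{3.2}$$

**Proof** The case $g=*$ is immediate, so let $g\in\mathcal G$. On $(-\infty,-1]$ only the wide bump is present, and it is nondecreasing. On $[-1,0]$ we have $|g'(s)|\le\|g''\|_\infty|s|$ and $R\rho'(s/R)\ge c_1|s|$, so $f_{g,R}'\ge0$ there too. It follows that $0\le f_{g,R}\le f_{g,R}(0)\le C_gR^2$.

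The transform of $R^2\rho(s/R)$ is $R^3\widetilde\rho(R^2\xi)$. For $\xi\ge1/R$ its modulus is at most $CR^3R^{-4}$, which gives (3.2). ∎

Next we find long intervals on which a given regularization parameter is almost constant.

**Lemma 3.2** *Let $(1,\varepsilon_0)$ be admissible and $q>1$. There are $a<a'$, with $a$ arbitrarily large, such that*
$$\varepsilon_0(a)=q\,\varepsilon_0(a'),\qquad \ln(a'/a)\ge2\,\varepsilon_0(a')^{-1/2}.$$

**Proof** For large $n$, choose $\tau_n$ with $\varepsilon_0(\tau_n)=q^{-n}$. Then $\tau_n$ increases to $+\infty$. If $(\tau_n,\tau_{n+1})$ fails the inequality, then $\int_{\tau_n}^{\tau_{n+1}}\varepsilon_0\,dt/t\le2q^{-n}q^{(n+1)/2}$. These bounds are summable, so by $H_1$ the inequality holds for infinitely many $n$. ∎

We now describe the construction. Fix $\varepsilon_0$ as in Lemma 3.2, and a sequence $(g_k)_{k\ge1}$ in which every element of $\mathcal G\cup\{*\}$ occurs infinitely often. Start with $a_0'=t_0$ and $b_1=1$.

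Given $a'_{k-1}$ and $b_k$, take $a_k<a_k'$ from Lemma 3.2 with $q=1+1/k$, and set

$$e_k=\frac{\varepsilon_0(a_k)+\varepsilon_0(a_k')}2,\qquad R_k=\frac1{e_k},\qquad \sigma_k=R_k^{-10},$$
$$T_k=\sqrt{a_ka_k'},\qquad f_k=f_{g_k,R_k},\qquad b_{k+1}=\sigma_k^3b_k.$$

Then

$$T_k/a_k=a_k'/T_k\ge\exp\sqrt{R_k}.\tag{3.3}$$

We choose $a_k>a'_{k-1}+1$ so large that

$$b_k\int_{a'_{k-1}}^{a_k}\frac{\varepsilon_0(t)}t\,dt\ge1,\qquad R_k\ge\max\{4,1/b_k\},\qquad R_k^{12}\le\frac{T_k}2,\qquad \sigma_kf_k(0)<\frac{e_k}{2k+1}.\tag{3.4}$$

This is possible by $H_1$, (3.3) and Lemma 3.1, because $R_k\to+\infty$ as $a_k\to+\infty$. Note that $2a_k<T_k/2$ and $2T_k<a_k'$.

In terms of the local time $s=\sqrt{b_k}\,(t-T_k)$, the parameters are defined as follows.

- (a) On $[2a_k,2T_k]$, let $\varepsilon(t)=e_k-\sigma_kf_k(\min\{s,0\})$.
- (b) Outside the intervals $(a_k,a_k')$, let $\varepsilon=\varepsilon_0$. On $[a_k,2a_k]$ and $[2T_k,a_k']$, interpolate so that $\varepsilon$ is $C^1$ and nonincreasing.
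- (c) Let $\beta=b_k$ on $[a'_{k-1},T_k]$. As $s$ runs from $0$ to $\sigma_k^2$, let $\beta$ decrease smoothly to $b_{k+1}$, and keep this value up to $a_k'$.

**Theorem 3.1** *Let $(1,\varepsilon_0)$ be admissible. Rules (a)–(c) define an admissible pair with $\varepsilon(t)/\varepsilon_0(t)\to1$ and $\varepsilon(t)^{31}\le\beta(t)\le1$ for $t\ge T_1$.*

**Proof** The function in (a) is nonincreasing by Lemma 3.1, and it is $C^1$ because $f_k'(0)=0$. Since $e_k-\varepsilon_0(a_k')=e_k/(2k+1)$, its values lie strictly between $\varepsilon_0(a_k')$ and $\varepsilon_0(a_k)$. So each interpolation in (b) exists: it only requires a continuous nonpositive derivative with given end values and a given negative integral.

On $[a_k,a_k']$ the ratio $\varepsilon/\varepsilon_0$ lies between $(1+1/k)^{-1}$ and $1+1/k$. Hence it tends to $1$. The first condition in (3.4) gives $\int^{\infty}\mu\,dt/t=+\infty$. Finally, on $[T_k,T_{k+1}]$ we have $\beta\ge\sigma_k^3b_k\ge e_k^{31}\ge\varepsilon^{31}$. ∎

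## 4 Asymptotic analysis of the trajectories of (1.3)

We first bound the cluster set from below for the pair just constructed. We then turn to arbitrary admissible pairs, and bound from above both the cluster set and the time spent away from $p$.

### 4.1 The cluster set for the constructed pair

**Theorem 4.1** *Let $(\beta,\varepsilon)$ be the pair of Theorem 3.1. For every $\alpha>0$, every $(\mathcal H,\Phi)$ satisfying $H_0$, and every solution $x$ of (1.3), the following hold.*

*(i) $\omega(x)\supset\{\lambda p:\lambda\ge1\}$. In particular, $x$ is unbounded if $p\neq0$.*

*(ii) If $\nabla^2\Phi$ exists and is Lipschitz in a neighborhood of $p$, then $\omega(x)\supset\mathcal K$.*

**Proof** Take $g=*$ for (i), and any $g\in\mathcal G$ for (ii). Define

$$v=p\quad\text{if }g=*,\qquad\qquad v=\widetilde g(A)p\quad\text{if }g\in\mathcal G.$$

We will show that $p+\lambda v\in\omega(x)$ for each fixed $\lambda>0$.

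Let $k\to\infty$ through the indices with $g_k=g$, and omit the subscript $k$. Constants may depend on $\alpha,\Phi,x,g,\lambda$, but not on $k$. A quantity is called *negligible* if it is $O(R^{-N})$ for every $N$.

Put $z=x_e$, so that $z\to p$, and let $y(s)=x(T+s/\sqrt b)-z$. By (3.4), $|s|\le R^{11}$ implies $|t-T|\le T/2$. In this range (1.3) reads

$$y''+\frac\beta b\big(\nabla\Phi(z+y)+\varepsilon(z+y)\big)=-\frac{\alpha\dot x}{bt}.\tag{4.1}$$

The right side is uniformly negligible, because $\dot x$ is bounded, $1/b\le R$, and $t\ge\frac12t_0\exp\sqrt R$. For $s\le0$, rules (a), (c) and (2.1) turn (4.1) into

$$y''+\nabla\Phi(z+y)-\nabla\Phi(z)+ey=\sigma fz+\sigma fy-\frac{\alpha\dot x}{bt}.\tag{4.2}$$

*Step 1: the trajectory almost comes to rest.* Let $r=1/R$ if $g=*$, and $r=R$ otherwise. The parameters equal $(b,e)$ from $t=2a$ until $s=-r$, which corresponds to a time $t\ge T/2$.

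Since $be\ge R^{-2}$, (2.3) and (2.4) give $E_z(2a)=O(R^2)$. By Lemma 2.1(ii) and (3.3), the value of $E_z$ at $s=-r$ is $O(R^2\exp(-\gamma\sqrt R))$. The two bounds in Lemma 2.1(ii), together with $\|y'\|\le\sqrt R\,\|\dot x\|$, show that $y(-r)$ and $y'(-r)$ are negligible.

*Step 2: the variation of $\varepsilon$ creates the velocity.* We claim that

$$y(0)=o(1),\qquad y'(0)=\sigma\,(v+o(1)).\tag{4.3}$$

Suppose first that $g=*$. On $[-1/R,0]$, as long as $\|y\|\le\sigma$, equation (4.2) gives $y''=\sigma fz+O(\sigma)$. The function $f$ is nonnegative and has integral $1$ on this interval. Integrating twice, we get $y'=O(\sigma)$ and $y=O(\sigma/R)$. For large $k$, therefore, $\|y\|$ never reaches $\sigma$, and $y'(0)=\sigma z+O(\sigma/R)$. This is (4.3).

Now let $g\in\mathcal G$, and put $B=\nabla^2\Phi(z)+eI$. This operator is self-adjoint, its spectrum lies in $[1/R,C]$, and $B\to A$ in norm. Write (4.2) as

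$$y''+By=\sigma fz+\varrho.$$

As long as $\|y\|\le R^{-6}\ln R$, the Lipschitz continuity of the Hessian and the bound $\sigma f=O(R^{-8})$ give

$$\varrho=O(R^{-12}\ln^2R).$$

With $\Omega=B^{1/2}$, the variation of constants formula is

$$\begin{aligned}y(s)={}&\cos((s+R)\Omega)\,y(-R)+\Omega^{-1}\sin((s+R)\Omega)\,y'(-R)\\&+\int_{-R}^s\Omega^{-1}\sin((s-u)\Omega)\big(\sigma f(u)z+\varrho(u)\big)\,du.\end{aligned}$$

We have $\|\cos(u\Omega)\|\le1$ and $\|\Omega^{-1}\sin(u\Omega)\|\le|u|$. Using Step 1, we obtain $y=O(R^2\cdot R^{-8})=O(R^{-6})$. For large $k$ the bound $R^{-6}\ln R$ is thus never reached, and these estimates hold on all of $[-R,0]$.

Differentiating the formula at $s=0$ yields

$$y'(0)=\sigma\widetilde f(B)z+O(R^{-11}\ln^2R).$$

The error is $o(\sigma)$. By (3.2) and the spectral theorem, $\|\widetilde f(B)-\widetilde g(B)\|=O(1/R)$. Since $\widetilde g$ is entire, $\widetilde g(B)z\to\widetilde g(A)p$. This proves (4.3).

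*Step 3: the drop of $\beta$ releases the trajectory.* For large $k$ we have $\lambda/\sigma\le R^{11}$. By rule (c),

$$\int_0^{\lambda/\sigma}\frac\beta b\,ds\le\sigma^2+\sigma^3\cdot\frac\lambda\sigma=(1+\lambda)\sigma^2.$$

As long as $\|y\|\le\lambda\|v\|+1$, the vector $\nabla\Phi(z+y)+\varepsilon(z+y)$ is bounded independently of $k$. Integrating (4.1), we find $y'(s)=y'(0)+O(\sigma^2)$. Then (4.3) gives $y(s)=s\sigma v+o(1)$, uniformly for $0\le s\le\lambda/\sigma$. So the bound on $\|y\|$ is not reached for large $k$, and

$$x\Big(T+\frac{\lambda}{\sigma\sqrt b}\Big)=z+y(\lambda/\sigma)\longrightarrow p+\lambda v.$$

*Step 4: conclusion.* Since $\omega(x)$ is closed, the case $g=*$ proves (i). For (ii), take $\lambda=1$. By (3.1),

$$p+P(A)\widetilde\rho(A/n^2)p\in\omega(x)$$

for every rational polynomial $P$ and every $n$. As $\widetilde\rho(0)=1$, letting $n\to\infty$ gives $p+P(A)p\in\omega(x)$. These points are dense in $\mathcal K$. ∎

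**Remark 4.1** It is essential that $\beta\to0$. If $\inf\beta>0$, the monotonicity of $W$ keeps $\Phi(x(t))$ bounded, so all trajectories of a coercive function are bounded.

### 4.2 The cluster set for arbitrary admissible pairs

We call $\Phi$ *quadratic* if $\Phi(u)=m+\frac12\langle A(u-p),u-p\rangle$, where $A$ is bounded, self-adjoint and positive semidefinite.

**Theorem 4.2** *Let $(\beta,\varepsilon)$ be admissible, and let $x$ solve (1.3).*

*(i) If $p=0$ and $\alpha>3$, then $x(t)\to p$.*

*(ii) Let $\Phi$ be quadratic. If $\alpha>2$, or if $t^\gamma\mu(t)\to+\infty$, then $\operatorname{dist}(x(t),\mathcal K)\to0$.*

**Proof** Statement (i) is Lemma 2.2 with $\kappa=1$, whose hypothesis holds by convexity.

For (ii), note that $\mathcal K$ contains $p$ and is invariant under the self-adjoint operator $A$. The orthogonal projection $Q$ onto $\mathcal K^\perp$ therefore commutes with $A$, and $Qp=0$. Hence $w=Qx$ solves (1.3) for the function $\Psi(u)=\frac12\langle Au,u\rangle$, whose minimizer of least norm is $0$.

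If $\alpha>2$, Lemma 2.2 with $\kappa=2$ gives $w\to0$. In the other case, apply Lemma 2.1(i) to $\Psi$ with $z=0$. Its right side is nonpositive, so $\frac\mu2\|w\|^2\le E_0=O(t^{-\gamma})$, and again $w\to0$. ∎

Theorems 4.1 and 4.2 combine into two exact statements.

**Corollary 4.1** *Fix $\Phi$ satisfying $H_0$ and any initial data.*

*(i) Let $\alpha>3$. The trajectory converges for every admissible pair if and only if $0\in\arg\min\Phi$.*

*(ii) Let $\alpha>2$ and let $\Phi$ be quadratic. Every admissible pair gives $\omega(x)\subset\mathcal K$, and the pair of Theorem 3.1 gives $\omega(x)=\mathcal K$. In particular, $\omega(x)=\mathcal H$ for some admissible pair if and only if $p$ is a cyclic vector of $A$.*

### 4.3 The time spent away from $p$

For $\eta>0$, let

$$D_\eta=\{t\ge t_0:\|x(t)-p\|>\eta\},\qquad \Lambda_\eta(T)=\int_{D_\eta\cap[t_0,T]}\frac{dt}t.$$

By (1.4), when $\alpha>1$ the set $D_\eta$ has density zero for the infinite measure $\mu\,dt/t$. The next theorem shows in particular that its measure is finite.

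**Theorem 4.3** *Let $\alpha>0$, let $(\beta,\varepsilon)$ be admissible, and let $x$ solve (1.3). For every $\eta>0$,*

$$\limsup_{T\to\infty}\frac{\Lambda_\eta(T)}{\ln(1/\mu(T))}\le\frac1\gamma=\max\Big\{\frac12,\frac3{2\alpha}\Big\}.\tag{4.4}$$

*Moreover, $\int_{D_\eta}\mu(t)^\theta\,dt/t<+\infty$ for every $\theta>0$.*

**Proof** Let $Z=E_p/\mu$. Then

$$Z\ge\frac{\Phi_t(x)-m_t}{\varepsilon}\ge\frac12\|x-x_\varepsilon\|^2.$$

We estimate the right side of Lemma 2.1(i) for $z=p$. First, (2.2) with $e=\varepsilon$ gives $\Phi_t(p)-m_t\le\varepsilon\,\delta(\varepsilon)$.

Second, $m_t\le m+\frac\varepsilon2\|p\|^2$, so $\Phi(x)-m\le\varepsilon(Z+\frac12\|p\|^2)$. A point with a nearly minimal value cannot have a norm much smaller than $\|p\|$, a fact also used in [12]. Quantitatively, (2.2) with $e=\sqrt\varepsilon$ gives

$$\frac12\big(\|x_\varepsilon\|^2-\|x\|^2\big)\le\frac12\big(\|p\|^2-\|x\|^2\big)\le\delta(\sqrt\varepsilon)+\sqrt\varepsilon\Big(Z+\frac12\|p\|^2\Big).$$

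Put $\ell=-\dot\mu/\mu$, and note that $\ell\ge|\dot\varepsilon|/\varepsilon$. We obtain

$$\dot Z\le\Big(\ell-\frac\gamma t\Big)Z+\frac\gamma t\delta(\varepsilon)+\ell\Big[\delta(\sqrt\varepsilon)+\sqrt\varepsilon\Big(Z+\frac12\|p\|^2\Big)\Big].\tag{4.5}$$

Let $Z_0=\eta^2/8$ and fix $\zeta\in(0,\gamma)$. Since $x_\varepsilon\to p$, there is $t_1$ such that $Z>Z_0$ on $D_\eta\cap[t_1,+\infty)$. By (4.5), we may enlarge $t_1$ so that

$$\frac{\dot Z}Z\le(1+\zeta)\ell-\frac{\gamma-\zeta}t\qquad\text{whenever }t\ge t_1\text{ and }Z>Z_0.$$

The function $V=\ln\max\{Z/Z_0,1\}$ is nonnegative and locally Lipschitz. Its derivative is $\dot Z/Z$ where $Z>Z_0$, and is zero almost everywhere else. Integration over $[t_1,T]$ gives

$$(\gamma-\zeta)\big(\Lambda_\eta(T)-\Lambda_\eta(t_1)\big)\le V(t_1)+(1+\zeta)\ln\frac{\mu(t_1)}{\mu(T)}.$$

Since $\mu(T)\to0$ and $\zeta$ is arbitrary, (4.4) follows.

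For the last assertion, choose $S_j$ with $\mu(S_j)=2^{-j}$ for large $j$. The interval $[S_j,S_{j+1}]$ contributes at most $2^{-j\theta}\Lambda_\eta(S_{j+1})=O(j2^{-j\theta})$ to the integral. These contributions are summable. ∎

## 5 Examples

In the first two subsections we take $t_0=1$ and $\varepsilon_0(t)=(1+\ln t)^{-1/2}$, the regularization parameter of [18, Sect. 5.3], and we use the pair of Theorem 3.1. Then $\mu\ge\varepsilon^{32}\sim(\ln t)^{-16}$ for large $t$. Consequently, for every $\alpha>0$, we have $\Lambda_\eta(T)=O(\ln\ln T)$, and $\omega(x)=\mathcal K$ for every quadratic function.

### 5.1 Finite-dimensional functions

In $\mathbb R^N$, the equality $\mathcal K=\mathbb R^N$ holds exactly when $A$ has simple eigenvalues and $p$ is orthogonal to no eigenvector. Consider the two planar test functions of [18],

$$\Phi_1=2x_1^2+5x_2^2-4x_1+10x_2+7,\qquad \Phi_2=x_1^4+5x_2^2-4x_1-10x_2+8.$$

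For $\Phi_1$, we have $p=(1,-1)$ and $A=\operatorname{diag}(4,10)$. For $\Phi_2$, we have $p=(1,1)$ and $A=\operatorname{diag}(12,10)$. By Theorem 4.1, every trajectory of either problem is dense in the plane, and $\limsup\Phi_i(x(t))=+\infty$.

The function used in [18] to illustrate (1.4) has $p=0$. This is the only case in which Theorem 4.1 gives no divergence.

### 5.2 An infinite-dimensional function

On $\mathcal H=L^2(0,1)$, let

$$\Phi(u)=\frac12\int_0^1(1+r)(u(r)-1)^2\,dr.$$

Here $p\equiv1$, and $A$ is multiplication by $1+r$, so the condition number is 2. The space $\mathcal K$ contains all polynomials and hence equals $L^2(0,1)$. Every trajectory is therefore dense in $L^2(0,1)$ for the norm topology. For $\alpha>1$, it nevertheless satisfies (1.4).

### 5.3 A one-dimensional function

Let $\Phi:\mathbb R\to\mathbb R$ be the Huber function given by

$$\Phi(1)=0,\qquad \Phi'(u)=\max\{-1,\min\{1,u-1\}\}.$$

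Then $p=1$ and $x_e=1/(1+e)$.

**Theorem 5.1** *For this function, every $\alpha>0$ and all initial data, there is an admissible pair for which (4.4) is an equality at $\eta=1$.*

**Proof** Suppose that positive nonincreasing $C^1$ parameters are given on $[t_0,S]$, with constant values $(b,e)\in(0,1]^2$ near $S$. Let $0<c<1/\gamma$. We will extend them to parameters of the same kind on some interval $[t_0,S']$, so that

$$\int_S^{S'}\frac\mu t\,dt>1,\qquad\varepsilon(S')\le\frac e2,\qquad\Lambda_1(S')>c\ln\frac1{\mu(S')}.\tag{5.1}$$

Repeating this extension with $c\uparrow1/\gamma$ proves the theorem.

It suffices to achieve (5.1) with nonincreasing step functions that have finitely many jumps, all in $(S,S')$. Indeed, we may smooth the jumps monotonically on shrinking intervals. The solutions then converge uniformly on $[t_0,S']$ by Grönwall's inequality, and the strict inequalities persist by Fatou's lemma.

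Take $M$ large in terms of $\alpha$, $c$ and $e$, with $e'=M^{-2}\le e/2$. Put $z=x_{e'}\in(0,1)$, $y=x-z$, and

$$F(y)=\Phi(z+y)+\frac{e'}2(z+y)^2-\Phi(z)-\frac{e'}2z^2.$$

The function $F$ is strictly convex, has minimum $F(0)=0$, and satisfies $F(y)\ge|y|-2$. Note also that $|y|>2$ implies $|x-p|>1$.

Keep the values $(b,e)$ until a large time $S_1$, and then lower $\varepsilon$ to $e'$. This secures the first two conditions in (5.1). By Lemma 2.1(ii), $(x,\dot x)(S_1)\to(x_e,0)$ as $S_1\to+\infty$. Hence $y(S_1+\cdot)$ converges locally in $C^1$ to the solution of $\ddot y+bF'(y)=0$ that starts at rest from $x_e-z\ne0$. That solution crosses zero with squared speed $2bF(x_e-z)\in(0,2b]$. For large $S_1$, therefore, $y$ has a zero $\tau_0>S_1$ at which its speed $w_0$ satisfies

$$w_0^2\le2Mb,\qquad\tau_0w_0\ge M^2.\tag{5.2}$$

*Case 1: $\alpha\ge3$.* At $\tau_0$, lower $\beta$ to a small value $b'$. The motion with the same data and $\beta=0$ is

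$$y_0(t)=\pm\frac{\tau_0w_0}{\alpha-1}\big(1-(\tau_0/t)^{\alpha-1}\big).$$

It is bounded, and $|y_0|>3$ for $t\ge2\tau_0$ because $M$ is large.

As long as $|y-y_0|\le1$, we have $|F'(y)|\le C$, with $C$ independent of $b'$. Integrating

$$\frac d{dt}\big(t^\alpha(\dot y-\dot y_0)\big)=-b't^\alpha F'(y)$$

twice gives $|y-y_0|\le Cb't^2/8$. Thus $|y|>2$ on $[2\tau_0,S']$, where $S'=(Cb')^{-1/2}$. As $b'\to0$,

$$\Lambda_1(S')\ge\tfrac12\ln(1/b')-O(1),\qquad \ln(1/\mu(S'))=\ln(1/b')+O(1).$$

Since $1/\gamma=1/2$, this proves (5.1) for small $b'$.

*Case 2: $\alpha<3$.* Suppose that $y$ vanishes at $\tau_n$ with speed $w_n$, and that $\theta_n=M/(\tau_nw_n)\le1/M$. Set $\beta=w_n^2/(2M)$ until the next zero $\tau_{n+1}$. By (5.2), this procedure can start at $n=0$ without increasing $\beta$.

Write $t=\tau_n(1+\theta_ns)$ and $Y=|y|/M$. Until the next zero,

$$Y''+\frac{\alpha\theta_n}{1+\theta_ns}Y'+\frac12|F'(y)|=0,\qquad Y(0)=0,\quad Y'(0)=1.$$

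The energy $\frac12\dot y^2+\beta F(y)$ does not increase. So $|Y'|\le1$ and $F(y)\le M$, whence $|y|\le M+2$. In what follows, the constants in $O(\cdot)$ depend only on $\alpha$. We have $|Y''|\le1$ throughout, and $Y''=-\frac12+O(1/M)$ where $Y\ge2/M$.

It follows that $Y$ leaves the strip $0\le Y\le2/M$ in time $O(1/M)$, and then follows $s-s^2/4$ with $C^1$ error $O(1/M)$. It returns to the strip with slope $-1+O(1/M)$ and crosses it in time $O(1/M)$. The next zero is thus at $s_*=4+O(1/M)$, and $Y'=1-s/2+O(1/M)$ on $[0,s_*]$.

The energy identity now reads

$$1-\frac{w_{n+1}^2}{w_n^2}=2\alpha\theta_n\int_0^{s_*}\frac{Y'(s)^2}{1+\theta_ns}\,ds=\theta_n\Big(\frac{8\alpha}3+O(1/M)\Big).$$

Consequently,

$$\ln\frac{w_n^2}{w_{n+1}^2}=\theta_n\Big(\frac{8\alpha}3+O(1/M)\Big),\qquad\ln\frac{\tau_{n+1}}{\tau_n}=\theta_n\big(4+O(1/M)\big),$$

$$\Lambda_1(\tau_{n+1})-\Lambda_1(\tau_n)\ge\theta_n\big(4-O(1/M)\big).$$

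We have $w_{n+1}<w_n$, so $\beta$ is nonincreasing. Also

$$\ln\frac{\theta_n}{\theta_{n+1}}=\theta_n\Big(4-\frac{4\alpha}3+O(1/M)\Big)>0,$$

so the procedure continues for all $n$. Since $\tau_{n+1}-\tau_n\ge M/w_0$, we have $\tau_n\to+\infty$, and therefore $\sum\theta_n=+\infty$.

Just before $\tau_n$, the value of $\mu$ is $\mu_n=e'w_{n-1}^2/(2M)$. Summing the estimates above gives

$$\liminf_{n\to\infty}\frac{\Lambda_1(\tau_n)}{\ln(1/\mu_n)}\ge\frac3{2\alpha}-O(1/M)>c.$$

Stopping at $S'=\tau_n$ for a large $n$, we obtain (5.1). ∎

## 6 Conclusion, perspective

Under $H_0$ and $H_1$, the lower limit in (1.4) cannot be replaced by a limit for any problem with $p\neq0$, and one pair of parameters shows this for all such problems. For quadratic functions and $\alpha>2$, the largest possible cluster set is the Krylov subspace (1.5), which may be the whole space. The information that (1.4) gives on exceptional times can be improved to (4.4), whose constant is optimal.

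Three questions remain.

- (i) For a nonquadratic function, what is the largest cluster set over all admissible pairs? Higher derivatives may produce directions outside $\mathcal K$.
- (ii) The exponent 31 in Theorem 3.1 was not optimized. How large can $\beta$ be, relative to $\varepsilon$, in a pair for which Theorem 4.1 holds?
- (iii) Do inertial algorithms obtained by discretizing (1.3) have dense iterates for suitable monotone step sizes and regularization parameters?
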